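# Stabilized Benders decomposition on arbitrary compact sets: nearly optimal oracle complexity for Lipschitz value functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zaourar and Malick proved that a quadratically stabilized Benders method converges when the master set $Y\subset\mathbb R^q$ is finite, or when it is compact, all subproblems are feasible and the subgradients are bounded. Their theorem gives no rate. We modify their master problem so that it also chooses the stability center, and we prove a rate that adapts to any compact $Y$. Suppose that $Y\subseteq[-D,D]^q$, that all subproblems are feasible, and that the subgradients have norm at most $\Lambda$. For $0<\varepsilon\le\Lambda D$, the method stops with an $\varepsilon$-solution, up to the oracle error, after $O(T\mu)$ oracle calls. Here $T=1+q\ln(8\Lambda D/\varepsilon)$, and $\mu$ is the largest size of a subset of $Y$ whose pairwise midpoints span a polytope at distance more than $\varepsilon/(300\Lambda T)$ from $Y$. Conversely, on $\Lambda$-Lipschitz convex functions, every method needs $\mu/2-1$ calls in the worst case to reach accuracy $\varepsilon/(300T)$, even if it is randomized and designed for $Y$. For such functions, a single method thus attains the best possible power of $1/\varepsilon$ on every compact master set.

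**Keywords** Benders decomposition · quadratic stabilization · level method · oracle complexity · inscribed ellipsoids · hiding sets

## 1 Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) reduces a structured problem to the minimization of a convex value function over a master set $Y$. Each evaluation of this function requires solving a subproblem, which returns a cut. The set $Y$ is known explicitly, but it is usually not convex: it may encode integrality, disjunctions or nonlinear equations.

The basic algorithm is the cutting-plane method of Kelley (1960), and it can need many evaluations. For convex $Y$, level methods (Lemaréchal et al, 1995) are a classical remedy. Zaourar and Malick (2014) carried their quadratic stabilization over to nonconvex $Y$ and proved convergence by compactness. Related schemes were developed by de Oliveira (2016), van Ackooij et al (2016) and Kronqvist et al (2020). Made quantitative, the compactness argument gives about $\varepsilon^{-q}$ iterations in dimension $q$, and it draws no benefit from convexity in $Y$.

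Better bounds are known for methods of another kind. Basu and Oertel (2017) query centerpoints of a measure on a general closed set, and obtain a bound proportional to the Helly number of that set. This number is already infinite for a circle. With $n$ integer and $d$ continuous variables, their approach takes $O(2^nd(n+d)\log(1/\varepsilon))$ calls, against a lower bound of order $2^nd\log(1/\varepsilon)$ (Basu et al, 2025). A conjecture of Oertel that would have saved a factor $d$ was disproved by Cheng and Kerger (2026). We know of no earlier result giving nearly matching upper and lower bounds for every compact $Y$.

This paper gives such a result, and the upper bound is attained by a stabilized Benders method. We introduce a *hiding number* $\mu_\delta(Y)$, which measures the nonconvexity of $Y$ at scale $\delta$. It is finite for $\delta>0$ and never exceeds the Helly number. For Lipschitz value functions, we show that it governs the number of oracle calls, up to a factor $O(q\log(1/\varepsilon))$ in the count and in the accuracy. The method never computes this number, and each iteration minimizes one explicit convex function over $Y$.

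Several ingredients are borrowed. The choice of the center comes from the method of inscribed ellipsoids (Tarasov et al, 1988). Our hiding sets are a metric variant of those of Kaibel and Weltge (2015), and midpoints serve as an obstruction to mixed-integer representability in Lubin et al (2022). Bounds of the form "obstruction size times a logarithm" are familiar in exact learning, where they come from halving strategies (Hegedűs, 1995). The new step is to show that *the iterates of a stabilized master problem themselves form hiding sets*. A long run of the method therefore exhibits a family of instances that is hard for all methods.

Section 2 sets up the framework and Section 3 presents the method. Section 4 states the main results and proves the upper bound. Section 5 proves the lower bounds and returns to the original stabilization.

## 2 Benders decomposition over a compact master set

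### 2.1 Framework and assumptions

We use the setting of Zaourar and Malick (2014). The problem is
$$v^*:=\min_{y\in Y}v(y),\qquad v(y):=\inf\{f(x,y):G(x,y)\le0,\ x\in X\}. \tag{1}$$
The function $v$ is proper, closed and convex, with domain $V$. The set $Y\subseteq[-D,D]^q$, where $D>0$, is compact and meets $V$. Norms are Euclidean unless stated otherwise, and $\mathbb B$ is the closed unit ball. An $\varepsilon$-solution is a point $y\in Y$ with $v(y)\le v^*+\varepsilon$.

An oracle with error $\eta\ge0$ answers as follows at $y\in Y$.

- If $y\in V$, it returns an *optimality cut* $(v_y,g)$:
$$v(y)-\eta\le v_y\le v(y),\qquad v(y')\ge v_y+g^\top(y'-y)\quad\forall y'\in Y. \tag{2}$$
- If $y\notin V$, it returns a *feasibility cut* $(\alpha,s)$:
$$s^\top y'\le\alpha<s^\top y\quad\forall y'\in V. \tag{3}$$

Given a tolerance $\varepsilon>0$, the *depth* of the cut is $\varepsilon/\|g\|$ in the first case ($+\infty$ if $g=0$), and $(s^\top y-\alpha)/\|s\|$ in the second.

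### 2.2 The hiding number, with examples

For a finite nonempty set $W\subseteq Y$, let
$$M(W):=\operatorname{conv}\{(w+w')/2:\ w,w'\in W,\ w\ne w'\}.$$
For $\delta\ge0$, we call $W$ *$\delta$-hiding* if $\|y-z\|>\delta$ for all $y\in Y$ and $z\in M(W)$. The *hiding number* $\mu_\delta(Y)$ is the supremum of $|W|$ over these sets. Singletons are hiding, so $1\le\mu_\delta(Y)\le\mu_0(Y)$.

Since the complement of a halfspace is convex, we have the following property.

> **(H)** A closed halfspace containing $M(W)$ misses at most one point of $W$.

The next lemma is proved in the Appendix. Recall that the Helly number of $Y$ is the least $h$ such that every finite family of convex sets with no common point in $Y$ has a subfamily of at most $h$ sets with no common point in $Y$.

**Lemma 1 (Bounds on the hiding number)**

(i) *If $Y=Y_1\cup\dots\cup Y_m$, and the midpoint of any two points of the same $Y_l$ is within distance $\delta$ of $Y$, then $\mu_\delta(Y)\le m$.*

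(ii) *The number $\mu_0(Y)$ is at most the Helly number of $Y$.*

(iii) *If $Y$ lies in a ball of radius $R$ and $0<\delta\le R$, then $\mu_\delta(Y)\le2q\,(1+\sqrt{R/\delta})^{q-1}$.*

*Example 1: Disjunctions.* A union of $m$ convex sets has $\mu_0\le m$.

*Example 2: Mixed-integer sets.* Let $Y=C\cap(\mathbb Z^n\times\mathbb R^d)$ with $C$ convex. The classical splitting by parity of the integer coordinates gives $\mu_0(Y)\le2^n$. The same bound holds for any affine image of $Y$. In comparison, the Helly number of $\mathbb Z^n\times\mathbb R^d$ is $2^n(d+1)$.

*Example 3: Smooth sets.* Let $Y$ be a finite union of $C^2$ images of $[0,1]^k$. Splitting into cubes of side proportional to $\sqrt\delta$ gives $\mu_\delta(Y)=O(\delta^{-k/2})$. This order is attained by the unit sphere of dimension $k$. Indeed, points of the sphere at mutual distance at least $4\sqrt\delta$ have midpoints of norm at most $\sqrt{1-4\delta}<1-\delta$.

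### 2.3 The stabilized method of Zaourar and Malick

Their method has parameters $\kappa,\lambda\in(0,1)$. It maintains a stability center with oracle value $v^{\rm up}$, a lower bound $v^{\rm low}$, and the gap $\Delta=v^{\rm up}-v^{\rm low}$. The next iterate is a point of $Y$ nearest to the center, among those where the feasibility cuts hold and the cutting-plane model is at most the level $v^{\rm up}-(1-\lambda)\Delta$.

If there is no such point, the level becomes the lower bound. If the new oracle value is at most $v^{\rm up}-\kappa(1-\lambda)\Delta$, the iterate becomes the center. Otherwise the new cut is simply added, and the iteration is called null if this is an optimality cut. Cuts can be discarded only when the level changes. The method stops when $\Delta\le\varepsilon$.

Their Theorem 1 assumes that
$$Y\text{ is finite,}\quad\text{or}\quad Y\subseteq V\text{ and the generated subgradients are bounded.} \tag{4}$$
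It gives finite termination with an $(\varepsilon+\eta)$-solution when $\varepsilon>0$, and an $\eta$-minimizing sequence when $\varepsilon=0$.

## 3 Quadratic stabilization with a variable center

We keep the quadratic term, but the stability center becomes a variable of the master problem. It need not belong to $Y$, and it is rewarded for lying deep inside the level set.

*Level set.* After oracle calls at $y_1,\dots,y_k$, let $I_k$ and $J_k$ index the optimality and feasibility cuts. Put $v_k^{\rm up}:=\min_{i\in I_k}v_{y_i}$, with $\min\emptyset=+\infty$. Let $P_k$ be the polytope of points $z\in[-2D,2D]^q$ such that
$$v_{y_i}+g_i^\top(z-y_i)\le v_k^{\rm up}-\frac\varepsilon2\quad(i\in I_k),\qquad s_j^\top z\le\frac{\alpha_j+s_j^\top y_j}2\quad(j\in J_k).$$

*Master problem.* The method keeps a radius $r_k\in(0,D]$ and sets $T_k:=1+q\ln(4D/r_k)$. Let $\mathcal B$ be the set of lower triangular $q\times q$ matrices with positive diagonal. Every full-dimensional ellipsoid can be written $\hat y+B\mathbb B$ with $B\in\mathcal B$. The master problem is
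$$\begin{array}{ll}\min&F_k(y,\hat y,B):=\dfrac{4T_k}{r_k^2}\,\|y-\hat y\|^2+\displaystyle\sum_{l=1}^q\ln\frac{2D}{B_{ll}}\\[2mm]\text{s.t.}&\hat y+B\mathbb B\subseteq P_k,\quad B\in\mathcal B,\quad y\in Y.\end{array} \tag{5}$$
An inequality $a^\top z\le b$ of $P_k$ becomes the conic constraint $a^\top\hat y+\|B^\top a\|\le b$. Thus (5) is convex apart from the constraint $y\in Y$, and all the added variables are continuous. The box constraints force $B_{ll}\le2D$, so both terms of $F_k$ are nonnegative whenever the ellipsoid lies in $P_k$.

**Algorithm 1** Stabilized Benders method with a variable center

Choose $\varepsilon>0$. Set $r_0=D$ and $I_0=J_0=\emptyset$. For $k=0,1,\dots$:

1. *Master problem.* If (5) is feasible, compute a feasible triple $(y_{k+1},\hat y_{k+1},B_{k+1})$ whose value $\theta_{k+1}$ is within $0.01$ of the infimum.
2. *Termination.* If (5) is infeasible or $\theta_{k+1}\ge T_k$, return a point $y_i$, $i\in I_k$, with $v_{y_i}=v_k^{\rm up}$.
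3. *Oracle.* Call the oracle at $y_{k+1}$, add the cut, and let $\rho_{k+1}$ be its depth.
4. *Radius.* If $\rho_{k+1}\ge r_k$, set $r_{k+1}=r_k$ (call $k+1$ is *regular*). Otherwise set $r_{k+1}=\rho_{k+1}/2$.

*Monotonicity.* By construction,
$$P_{k+1}\subseteq P_k,\qquad r_{k+1}\le r_k\le\min_{i\le k}\rho_i,\qquad F_{k+1}\ge F_k. \tag{6}$$
The $k$-th call takes place only if $\theta_k<T_{k-1}$, and therefore
$$\|y_k-\hat y_k\|<r_{k-1}/2. \tag{7}$$

*Initialization.* The method needs no point of $V$, no lower bound on $v^*$, and no Lipschitz constant.

## 4 Convergence analysis

### 4.1 Convergence result

**Theorem 1 (Convergence and rate)** *In the framework of Section 2.1, let $\varepsilon>0$ and $\eta\ge0$.*

(a) *If Algorithm 1 stops, it returns an $(\varepsilon+\eta)$-solution. It never calls the oracle twice at the same point, so it stops if $Y$ is finite.*

(b) *If all generated cuts have depth at least $\rho\in(0,D]$, the algorithm stops after at most*
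$$52\,T\,\mu_{\rho/(300T)}(Y)\ \text{ oracle calls},\qquad T:=1+q\ln\frac{8D}\rho. \tag{8}$$
*In particular, if $Y\subseteq V$ and the generated subgradients have norm at most $\Lambda$, this holds with $\rho=\min\{D,\varepsilon/\Lambda\}$.*

The theorem covers both cases of (4). It also allows feasibility cuts on an infinite set $Y$, provided their depths stay away from zero. In the second case of (4), with $K:=\Lambda D/\varepsilon\ge2$, Section 2.2 gives the following bounds for the same algorithm. Here $\tilde O$ hides powers of $\log K$ and constants depending on $Y$ and $D$.

| Master set | Oracle calls |
|---|---|
| Union of $m$ convex sets | $O(mq\log K)$ |
| Mixed-integer convex, $n$ integer variables | $O(2^nq\log K)$ |
| Smooth of dimension $k$ | $\tilde O(K^{k/2})$ |
| Arbitrary compact | $\tilde O(K^{(q-1)/2})$ |

The second line saves a factor $d$ over centerpoint methods. It uses a bound on all components of the subgradients, whereas Basu et al (2025) assume a Lipschitz bound only in the continuous variables.

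Our second result shows that (8) is nearly the best possible for each individual $Y$. Fix $Y$ and $\Lambda>0$, and consider all convex $\Lambda$-Lipschitz functions on $\mathbb R^q$, with any oracle returning exact values and subgradients. Let $N(\varepsilon)$ be the worst-case number of calls of Algorithm 1. Let $N^*(\varepsilon)$ be the least $N$ such that some randomized method makes at most $N$ calls and finds an $\varepsilon$-solution with probability at least $1/2$ on every instance. That method may depend on $Y$, $\Lambda$ and $\varepsilon$, may query anywhere in $\mathbb R^q$, and has unlimited computing power.

**Theorem 2 (Near-optimality on every master set)** *For every nonempty compact $Y\subseteq[-D,D]^q$ and every $\varepsilon>0$,*
$$N^*(\varepsilon)\ge\tfrac12\,\mu_{\varepsilon/\Lambda}(Y)-1. \tag{9}$$
*Consequently, for $\varepsilon\le\Lambda D$ and $T=1+q\ln(8\Lambda D/\varepsilon)$,*
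$$N^*(\varepsilon)\le N(\varepsilon)\le104\,T\left(N^*\Big(\frac{\varepsilon}{300T}\Big)+1\right). \tag{10}$$

For instance, suppose that some method needs only $O(\varepsilon^{-a}\log^b(1/\varepsilon))$ calls on a given $Y$, with $a,b\ge0$. Then Algorithm 1 needs $O(\varepsilon^{-a}\log^{a+b+1}(1/\varepsilon))$ calls.

*Remark 1* **(Zero tolerance)** Under (4), run the algorithm with tolerances $\varepsilon_l\to0$. Let $y^l$ have the smallest oracle value found in the first $l$ runs. Lemma 2 below and (2) give $v^*-\eta\le v_{y^l}\le v^*+\varepsilon_l$. We recover the asymptotic conclusion of Zaourar and Malick:
$$v^*-\eta\le\lim v_{y^l}\le v^*\le\liminf v(y^l)\le\limsup v(y^l)\le v^*+\eta.$$

*Remark 2* **(Unbounded subgradients and shallow cuts)** The depth assumption can be removed at the price of a weaker guarantee. Suppose that the cuts in (2) are valid on all of $\mathbb R^q$, and fix $\rho\in(0,D]$. Replace each cut in $P_k$ by $a_i^\top(z-y_i)\le-\rho/2$, where $a_i$ is the normalized $g_i$ or $s_i$, and set $\rho_i=\rho$. If some $g_i=0$, stop at once, since then $v_{y_i}\le v^*$.

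Lemma 3 below remains true, and so does the bound (8). The proof of Lemma 2 shows that, at termination in Step 2, each $y\in Y$ satisfies $a_i^\top(y+\rho a_i-y_i)>0$ for some $i$. If $y+\rho\mathbb B\subseteq V$, this is an optimality cut, and $v_{y_i}\le v(y+\rho a_i)$. So for every such $y$, the returned point has value at most $\eta+\sup_{y+\rho\mathbb B}v$.

### 4.2 Convergence proof

We first examine the stopping test and the effect of a cut. We then show that regular calls with nearly equal master values form a hiding set.

**Lemma 2 (Termination)** *If the algorithm stops after $k$ calls, then $v_k^{\rm up}\le v^*+\varepsilon$. In particular, $I_k\ne\emptyset$.*

*Proof* Otherwise some $y\in Y\cap V$ has $v(y)\le v_k^{\rm up}-\varepsilon$. Let $\|z-y\|\le r_k/2$, so that $z\in[-2D,2D]^q$. Since $r_k\le\rho_i$ for all $i\le k$, (2) and (3) give
$$v_{y_i}+g_i^\top(z-y_i)\le v(y)+\frac\varepsilon2\quad(i\in I_k),\qquad s_j^\top z\le\alpha_j+\frac{s_j^\top y_j-\alpha_j}2\quad(j\in J_k).$$
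Hence $z\in P_k$. The triple $(y,y,\frac{r_k}2I)$ is thus feasible in (5), with value $T_k-1$. It follows that $\theta_{k+1}<T_k$, and the algorithm does not stop. □

**Lemma 3 (Effect of a cut)** *If $\|z-y_i\|<\rho_i/2$, then $z\notin P_i$. Consequently the queried points are distinct, and $\hat y_i\notin P_i$ whenever call $i$ is regular.*

*Proof* For an optimality cut, $v_{y_i}+g_i^\top(z-y_i)>v_{y_i}-\varepsilon/2\ge v_i^{\rm up}-\varepsilon/2$. For a feasibility cut, $s_i^\top z>s_i^\top y_i-(s_i^\top y_i-\alpha_i)/2$. In both cases $z\notin P_i$.

Suppose that $y_j=y_i$ for two calls $i<j$. By (6) and (7), $\|\hat y_j-y_i\|<\rho_i/2$, which contradicts $\hat y_j\in P_{j-1}\subseteq P_i$. Finally, a regular call has $r_{i-1}\le\rho_i$, so (7) allows us to take $z=\hat y_i$. □

The next lemma is a form of the volume inequality behind the method of inscribed ellipsoids (Tarasov et al, 1988; Khachiyan, 1990). We include a proof because the position of the new center matters here.

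**Lemma 4 (Two ellipsoids)** *Let $E_l=p_l+B_l\mathbb B$ with $B_l\in\mathcal B$, for $l=1,2$, and suppose that $p_1\notin E_2$. Then $\operatorname{conv}(E_1\cup E_2)$ contains an ellipsoid $\frac12(p_1+p_2)+B\mathbb B$ with $B\in\mathcal B$ and*
$$(\det B)^2\ge\tfrac98\det B_1\det B_2.$$

*Proof* The statement concerns ratios of volumes, so it is affinely invariant. By translation, simultaneous diagonalization and scaling, we may assume that
$$p_1=u=-p_2,\qquad B_1B_1^\top=\Gamma^{-1},\qquad B_2B_2^\top=\Gamma,$$
with $\Gamma$ diagonal and positive definite. Then $\det B_1\det B_2=1$. Let $B$ be the Cholesky factor of
$$\Sigma:=\tfrac1{16}(\Gamma+\Gamma^{-1}+2I)+\tfrac34(I+uu^\top).$$

Fix $a\in\mathbb R^q$, and put $t=a^\top u$ and $\beta_l=\|B_l^\top a\|$. The support function of $\operatorname{conv}(E_1\cup E_2)$ at $a$ equals $h=\max\{\beta_1+t,\beta_2-t\}$. Thus $\beta_1+\beta_2\le2h$, and the Cauchy–Schwarz inequality gives $\|a\|^2\le\beta_1\beta_2\le h^2-t^2$. Therefore
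$$a^\top\Sigma a\le\tfrac1{16}(\beta_1+\beta_2)^2+\tfrac34(\|a\|^2+t^2)\le h^2,$$
which proves the inclusion.

Let $b$ be the smallest diagonal entry of $\Gamma$. Since $p_1\notin E_2$, we have $4u^\top\Gamma^{-1}u>1$, and so $4\|u\|^2\ge b$. The matrix $\Sigma-I=\frac1{16}(\Gamma+\Gamma^{-1}-2I)+\frac34uu^\top$ is positive semidefinite. Hence
$$\det\Sigma\ge1+\operatorname{tr}(\Sigma-I)\ge1+\tfrac1{16}\big(4b+b^{-1}-2\big)\ge\tfrac98.\qquad\square$$

Under the assumption of Theorem 1(b), Step 4 ensures that
$$r_k\ge\rho/2\quad\text{and}\quad1\le T_k\le T\quad\text{for all }k. \tag{11}$$

**Lemma 5 (Regular calls)** *Assume that all cuts have depth at least $\rho\in(0,D]$, and fix an integer $l\ge0$. Let $W$ be a finite nonempty set of points $y_i$ of regular calls with $l/50\le\theta_i<(l+1)/50$. Then $W$ is $\delta$-hiding for $\delta=\rho/(300T)$.*

*Proof* Let $k+1$ be the smallest index occurring in $W$. Define
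$$\mathcal C:=\{(w,\hat y,B)\in\mathbb R^q\times\mathbb R^q\times\mathcal B:\ \hat y+B\mathbb B\subseteq P_k,\ \ F_k(w,\hat y,B)\le\theta_{k+1}-0.038\}.$$
This set is convex, because $w$ is not required to lie in $Y$.

Take $y_i,y_j\in W$ with $i<j$. By (6), their ellipsoids lie in $P_k$, and $F_k$ is at most $\theta_{k+1}+0.02$ at both triples. The ellipsoid of call $j$ lies in $P_i$, so by Lemma 3 it does not contain $\hat y_i$. Lemma 4 then provides an ellipsoid in $P_k$ centered at $(\hat y_i+\hat y_j)/2$. Its logarithmic term is smaller than the average of the two logarithmic terms by at least $\frac12\ln\frac98>0.058$.

The quadratic term is convex in $(y,\hat y)$. Hence $(y_i+y_j)/2$ is the first component of a triple of $\mathcal C$. By convexity of $\mathcal C$, the same is true of every $w\in M(W)$.

Let $(w,\hat y,B)$ be such a triple. Its value is less than $T_k$, so $\|w-\hat y\|\le r_k/2$. Suppose that some $y\in Y$ has $\|y-w\|\le\delta$. By (11), $\delta\le r_k/(150T_k)$, and therefore
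$$F_k(y,\hat y,B)-F_k(w,\hat y,B)\le\frac{4T_k}{r_k^2}\,(r_k\delta+\delta^2)\le\frac4{150}+\frac4{150^2}<0.027.$$
Then $(y,\hat y,B)$ is feasible in (5), with value below $\theta_{k+1}-0.011$. This contradicts Step 1. □

*Proof (of Theorem 1)* Part (a) follows from Lemmas 2 and 3, since the returned point has value at most $v_k^{\rm up}+\eta$.

For part (b), put $\mu=\mu_{\rho/(300T)}(Y)$, which is finite by Lemma 1(iii). Every call has $\theta_i\in[0,T)$. This range is covered by at most $50T+1$ intervals of the form used in Lemma 5, and each interval accounts for at most $\mu$ regular calls.

Every other call at least halves the radius. By (11), there are at most $\log_2(2D/\rho)\le2(T-1)$ such calls. The total is at most $(50T+1)\mu+2(T-1)\le52T\mu$. □

## 5 Lower bounds and comparison

### 5.1 A lower bound for every master set

*Proof (of Theorem 2)* Let $W$ be an $(\varepsilon/\Lambda)$-hiding set. We may assume that $|W|\ge2$. Put $M=M(W)$ and
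$$v_0:=\Lambda\operatorname{dist}(\cdot,M),\qquad v_w:=\Lambda\operatorname{dist}\big(\cdot,\operatorname{conv}(M\cup\{w\})\big)\quad(w\in W).$$
These functions are convex and $\Lambda$-Lipschitz, and they have the form (1) with $f(x,y)=\Lambda\|y-x\|$. At $y$, the oracle returns the value and the subgradient $\Lambda(y-\pi)/\|y-\pi\|$, where $\pi$ is the projection of $y$ on the relevant polytope. It returns the subgradient $0$ if $y=\pi$.

Call $w$ *exposed* by $y$ if the answers for $v_w$ and $v_0$ differ at $y$. A point of $M$ exposes nothing. Let $y\notin M$ have projection $\pi$ on $M$. The halfspace $\{z:(y-\pi)^\top(z-\pi)\le0\}$ contains $M$. If it also contains $w$, then $\pi$ is the projection of $y$ on $\operatorname{conv}(M\cup\{w\})$, and $w$ is not exposed. By (H), each point therefore exposes at most one element of $W$.

Moreover, if $y\in Y$ does not expose $w$, then $v_w(y)=v_0(y)>\varepsilon$, whereas $v_w(w)=0$. So $y$ is not an $\varepsilon$-solution for $v_w$.

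Now take a method making at most $N$ calls, fix its random choices, and run it on $v_0$. Its queries and its output expose at most $N+1$ elements of $W$. For every other $w$, the run on $v_w$ is identical and fails. Averaging over the random choices, we find some $v_w$ on which the success probability is at most $(N+1)/|W|$. This proves (9).

The first inequality in (10) holds because Algorithm 1 is an admissible method. The second follows from (8) with $\rho=\varepsilon/\Lambda$, and from (9) at accuracy $\varepsilon/(300T)$. □

### 5.2 The product in the upper bound is necessary

The following example shows that the factors $T$ and $\mu$ in (8) cannot be replaced by their sum. It combines nested cubes, as in Nemirovski and Yudin (1983), with the transfer idea of Basu et al (2025).

**Proposition 1** *Let $Z$ consist of $m\ge2$ equally spaced points of the unit circle, and let $Y=Z\times[-1,1]^d$ with $d\ge1$. Put $C=4/(1-\cos(2\pi/m))$, and suppose that $L:=\lfloor\log_{12}(\Lambda/((1+C)\varepsilon))\rfloor\ge1$. Every deterministic method that finds $\varepsilon$-solutions on $Y$ for all $\Lambda$-Lipschitz convex functions needs at least $mdL$ calls in the worst case.*

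Here $\mu_0(Y)\le m$ and $q=d+2$. So, among deterministic methods, (8) is tight on these sets up to an absolute constant as $\varepsilon\to0$.

*Proof* Given $\sigma_0,\dots,\sigma_{L-1}\in\{\pm1\}^d$, let $Q_l$ be the cube of half-side $4^{-l}$ and center $c_l$, where $c_0=0$ and $c_{l+1}=c_l-4^{-l}\sigma_l/2$. These cubes are nested. Define
$$\phi(x):=\max_{0\le l<L}3^{-l}\operatorname{dist}_\infty(x,Q_{l+1}),\qquad a:=3\cdot12^{-L}.$$

An adversary answers $dL$ queries to $\phi$, fixing one sign each time. At a query $x$, let $l$ be the first index with unfixed signs. Choose an unfixed coordinate $j$ maximizing $|x_j-c_{l,j}|$, and let $\sigma_{l,j}$ be the sign of $x_j-c_{l,j}$ (either sign if this is zero). This coordinate contributes $|x_j-c_{l,j}|+4^{-l-1}$ to $\operatorname{dist}_\infty(x,Q_{l+1})$, and no unfixed coordinate can contribute more.

The distance from $x$ to any later cube exceeds $\operatorname{dist}_\infty(x,Q_{l+1})$ by at most $2\cdot4^{-l-1}$, so it is at most three times as large. Hence the fixed signs determine $\phi(x)$ and a subgradient at $x$, and $\phi(x)\ge a$. These answers are valid for both $\phi$ and $\max\{\phi,a\}$. Any further queries are answered according to $\max\{\phi,a\}$.

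Use one such adversary for each $w\in Z$, and denote by $\phi_w$ its final function, of either form. Set
$$b(z,x):=\|x\|_\infty+1+C\max_{w\ne w'}\big(\tfrac12(w+w')^\top z-1\big),$$
$$v(z,x):=\max\Big\{b(z,x),\ \max_{w\in Z}\big[\phi_w(x)+C(w^\top z-1)\big]\Big\}.$$
This function is convex and $(1+C)$-Lipschitz. Since $\phi_w(x)\le\|x\|_\infty+1$, every bracket is at most $b(z,x)$, except possibly that of one maximizer $w$ of $w^\top z$. A call to $v$ can thus be answered by one query to one adversary. The choice of $C$ gives $b\le0$ on $Y$, so $v(w,x)=\phi_w(x)$ there.

Suppose that the method makes fewer than $mdL$ calls, and count its output as one more. Some adversary receives at most $dL$ queries. Complete all signs, give this adversary the form $\phi$, and give all others the form $\max\{\phi,a\}$. Then $v^*=0$, while the output has value at least $a$. After multiplying $v$ by $\Lambda/(1+C)$, the error is at least $3\varepsilon$. □

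### 5.3 The original stabilization

Hiding sets also give a rate for the method of Section 2.3, with no modification of that method.

**Proposition 2** *Suppose that $Y\subseteq V$ lies in a ball of radius $R$, that $\mu_0(Y)<\infty$, and that the generated subgradients have norm at most $\Lambda$. For $\varepsilon>0$ and initial gap $\Delta_1>\varepsilon$, the method of Zaourar and Malick stops after*
$$O\Big(\mu_0(Y)\big[1+(\Lambda R/\varepsilon)^2+\ln(\Delta_1/\varepsilon)\big]\Big)$$
*oracle calls, with a constant depending only on $\kappa$ and $\lambda$.*

*Proof* Consider a phase in which the center, the level and the gap $\Delta>\varepsilon$ are fixed. The cut of a null iterate keeps all later iterates of the phase at distance at least $s:=(1-\kappa)(1-\lambda)\Delta/\Lambda$ from it.

Let $W$ be a finite set of null iterates whose squared distances to the center lie in $[ls^2/4,(l+1)s^2/4)$. By the parallelogram identity and convexity, every point of $M(W)$ has squared distance less than $ls^2/4$ to the center. It also satisfies the linear constraints of the master problem that produced the first point of $W$. By optimality of that point, $M(W)\cap Y=\emptyset$, and so $|W|\le\mu_0(Y)$.

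The phase therefore has at most $1+\mu_0(Y)(1+16R^2/s^2)$ calls. Each phase multiplies the gap by at most $\max\{1-\lambda,1-\kappa(1-\lambda)\}<1$. Summing over the phases gives the result. □

The original method does not, however, satisfy (8). For small $\varepsilon$, consider the function
$$v(x,t)=\max\{-t,\ \|x\|-1+2\varepsilon\}$$
on $\mathbb R^2\times\mathbb R$. Let $Y$ consist of the point $y_1=(0,-2\varepsilon)$, the unit circle at height $t=0$, and the unit disc at height $t=-\varepsilon^2$. By Lemma 1(i), $\mu_\delta(Y)\le2$ for $\delta\ge\varepsilon^2$. So Algorithm 1 makes $O(\log(1/\varepsilon))$ calls.

Start the original method at $y_1$, with an exact oracle, $v^{\rm low}=-2\varepsilon$ and $\lambda=1/2$. The level is $0$, and the first cut leaves only the circle. Each call on the circle is null and removes an arc of length $2\arccos(1-2\varepsilon)$. The method thus makes $\Omega(\varepsilon^{-1/2})$ calls before it finds an $\varepsilon$-solution.

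## 6 Conclusion and perspectives

Letting the master problem choose the stability center turns a qualitative convergence theorem into a bound that follows the geometry of the master set. For Lipschitz value functions, this bound is optimal on every compact set, up to a factor $O(q\log(1/\varepsilon))$ in the number of calls and in the accuracy.

Our results count oracle calls only. Problem (5) is more expensive than a quadratic master problem, it keeps all the cuts, and we have not tested it numerically. We leave open whether the change of accuracy in (10) can be reduced to a constant factor for a method of this type, and whether the rate survives bundle reduction.

## Appendix: bounds on the hiding number

*Proof (of Lemma 1)* Let $W$ be $\delta$-hiding. We may assume that $|W|\ge2$.

(i) No two points of $W$ lie in the same $Y_l$.

(ii) Consider the sets $C_w=\operatorname{conv}(W\setminus\{w\})$ for $w\in W$. Every proper subfamily has a common point in $W\subseteq Y$. On the other hand, any $y\in Y$ lies outside some closed halfspace containing $M(W)$. By (H), that halfspace contains some $C_w$, so $y\notin C_w$. The whole family thus has no common point in $Y$, and the Helly number is at least $|W|$.

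(iii) We use the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975). For $w\in W$, let $u_w$ be the unit vector pointing to $w$ from its projection on $M(W)$. Since $(w+w')/2\in M(W)$, we have $u_w^\top(w-w')>2\delta$ for all $w'\ne w$.

The ray from $w$ in direction $u_w$ meets the concentric sphere of radius $2R$ at a point $x_w=w+t_wu_w$ with $t_w\ge R$. Then
$$(x_w-x_{w'})^\top(w-w')\ge\|w-w'\|^2+4R\delta\ge4\sqrt{R\delta}\,\|w-w'\|,$$
and so $\|x_w-x_{w'}\|\ge4\sqrt{R\delta}$.

Rescale this sphere to radius one and put $s=\sqrt{\delta/R}\le1$. The open balls of radius $s$ around the rescaled points are disjoint, and they lie between the spheres of radii $1-s$ and $1+s$. Comparing volumes gives
$$|W|\,s^q\le(1+s)^q-(1-s)^q\le2qs(1+s)^{q-1}.\qquad\square$$
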